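# An Exponential Lower Bound on the Perturbation in Tardos' Scheme for Totally Unimodular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tardos' scheme for linear programming, and its generalization to real data by Ho and Tunçel, use an integer vector $l$ such that $Al$ is not a linear combination of fewer than $m$ columns of the $m\times n$ coefficient matrix $A$. Their vector is exponentially large. We prove that this cannot be avoided. Whenever $\min\{m,n-m\}$ is sufficiently large, there is a totally unimodular $A$ for which every such $l$ has norm $2^{\Omega(\min\{m,n-m\})}$. For $n=2m$, the exponent is optimal up to a constant factor, even among all real matrices. The best bound that we know how to derive from earlier work is $2^{\Omega(\sqrt n)}$. The main step is to construct graphs of bounded degree in which every labeling of the $n$ edges by an abelian group of order at most $2^{c n}$ has a simple cycle of signed sum zero, for an absolute constant $c>0$.

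**Keywords:** linear programming, degeneracy, perturbation, complexity measures, totally unimodular matrices, zero-sum cycles

**AMS Subject Classification:** 90C05, 90C60, 90C31, 05C38

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank. We call $b\in\mathbb R^m$ *nondegenerate* for $A$ if it is not a linear combination of fewer than $m$ columns of $A$. For such a vector, the problem $\max\{b^Ty: A^Ty\le c\}$ has at most one optimal solution, whatever $c$ is. This paper is about the size of the numbers needed to write down a nondegenerate vector.

Tardos [18] reduced a linear programming (LP) problem with an integral matrix $A$ to polynomially many LP problems whose data are bounded in terms of $A$ alone. Ho and Tunçel [12] extended the reduction to real $A$. Write $\Delta(A)$ and $\delta(A)$ for the largest and smallest absolute values of a nonzero subdeterminant of $A$. Their rounding step produces integers of absolute value at most $p$, where $p$ can be taken polynomial in $n$ and $\Delta(A)/\delta(A)$.

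One vector in the reduction is much larger. To find a solution of $A^Ty\le c$, Ho and Tunçel [12, Proposition 7.7] follow Tardos and maximize $b^Ty$, where

$$b:=Al,\qquad l:=\big(p+1,\,(p+1)^2,\,\dots,\,(p+1)^n\big)^T. \tag{1}$$

The powers make $b$ nondegenerate. They also force a separate case in the analysis of the LP solver subroutine, and they contribute the terms $n\log(\Delta(A)/\delta(A))+n\log n$ to its iteration bound [12, Theorem 5.10]. Dadush, Natura and Végh [5] pointed out that this vector costs a factor of $n$ in the required number of digits, and they gave a different framework that does not use it. It is natural to ask whether (1) could simply be replaced by a small vector. For node-arc incidence matrices it can, because the vector of all ones is nondegenerate.

We show that in general it cannot, even when $\Delta(A)=\delta(A)=1$. There is an absolute constant $c_0>0$ such that, whenever $\mu:=\min\{m,n-m\}$ is sufficiently large, some totally unimodular $m\times n$ matrix $A$ has the following properties.

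- Every $l\in\mathbb Z^n$ for which $Al$ is nondegenerate satisfies $\|l\|_1\ge 2^{c_0\mu}$.
- For every real $b$, some basic solution of $Ax=b$ has a basic variable of absolute value at most $2m\,2^{-c_0\mu}\|b\|_1$.

In the other direction, every real $A$ admits a suitable $l$ with $\|l\|_1<2^n$. Thus the roughly $n\log p$ bits per entry in (1) can be lowered to $n$, at least nonconstructively, and cannot be lowered to $o(n)$. Our bounds concern perturbations that are chosen independently of $c$, as (1) is. They are not lower bounds on the running time of LP algorithms. The constant $c_0$ is very small.

The proof goes through a problem on graphs. Label the edges of an oriented graph with elements of a finite abelian group so that no simple cycle has signed sum zero. How large must the group be?

For the complete bipartite graph $K_{r,r}$, Gopalan et al. [8] proved a superpolynomial lower bound in their study of maximally recoverable codes. Kane, Lovett and Rao [13] proved the lower bound $2^{r/2-2}$ for all abelian groups and showed that a group of order $2^{O(r)}$ suffices. Theirs is the work closest to ours; see [4] for a better constant and [2] for recent developments. In terms of the number $n$ of edges, these lower bounds are $2^{\Omega(\sqrt n)}$. We obtain $2^{\Omega(n)}$ with graphs of bounded degree. The choice of graph matters: planar graphs, including large grids, admit integer labels of polynomial size [19].

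The quantifiers also matter. The Isolation Lemma [15] gives small random weights that work for any one fixed family of sets. Gurjar, Thierauf and Vishnoi [9] give a quasi-polynomial list of weight vectors, one of which isolates a vertex of any given $0/1$ polytope with totally unimodular faces. In our setting a single vector has to work for every $c$.

The proof in [13] uses the representations of the symmetric group acting on the perfect matchings of $K_{r,r}$, and a sparse graph has no such symmetry. We construct instead a measure on cycles whose total mass is exponentially large and whose Fourier coefficients are bounded below by a linear function of the size of the graph. Summing over characters, as in Delsarte's method [6], then produces a zero-sum cycle. The difficulty is to bound the Fourier coefficients, because the requirement that a cycle be simple introduces a small error, of either sign, in each of linearly many places.

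Section 2 gives the upper bounds and the connection with cycles. Section 3 bounds a signed sum over the subtrees of an expander from below. Section 4 expresses the Fourier coefficients as averages of such sums. Section 5 contains the main results on LP problems and ends with the special case of network flows.

## 2 Nondegenerate Right-Hand Sides and Cycles

We assume throughout that $A$ has full row rank and $n>m$. A *basis* is a set $B$ of $m$ column indices with $A_B$ nonsingular. A vector $b$ is nondegenerate exactly when $A_B^{-1}b$ has no zero entry for any basis $B$. Define

$$\nu(A):=\min\{\|l\|_1:\ l\in\mathbb Z^n,\ Al\text{ is nondegenerate for }A\}.$$

The following upper bounds come from standard arguments. In both, $l$ can be taken nonnegative.

**Proposition 2.1** *For every $A\in\mathbb R^{m\times n}$, we have $\nu(A)\le\binom{n}{m-1}<2^n$. If $A$ is totally unimodular, then $\nu(A)<2^m$.*

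**Proof**
For each set $I$ of $m-1$ columns, choose $y_I\ne0$ orthogonal to these columns. Then $F(l):=\prod_I y_I^TAl$ is a nonzero homogeneous polynomial of degree $\binom n{m-1}$. Let $\prod_j l_j^{d_j}$ be one of its monomials. Taking $d_j$ forward differences in $l_j$, for each $j$, turns $F$ into a nonzero constant. Hence $F(l)\neq0$ for some integer vector with $0\le l\le d$, and $Al$ is nondegenerate.

Now let $A$ be totally unimodular. Fix a basis $B$, set $l_B:=(1,2,\dots,2^{m-1})^T$, and set the other entries of $l$ to zero. For every basis $B'$, the matrix $A_{B'}^{-1}A_B$ is nonsingular with entries in $\{0,\pm1\}$. So each entry of $A_{B'}^{-1}Al$ is a nonempty signed sum of distinct powers of two, and is nonzero. □

Let $G$ be a connected graph with $n$ edges and $n-m+1$ vertices, with parallel edges allowed. Orient its edges arbitrarily. All cycles in this paper are simple, and they need not follow the orientation. A cycle $C$, with a direction of traversal, has a signed incidence vector $z_C\in\{0,\pm1\}^n$. Given a labeling $g$ of the edges by elements of an abelian group, put

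$$g(C):=\sum_e z_C(e)\,g(e).$$

We call $C$ a *zero-sum cycle* if $g(C)=0$.

Fix a spanning tree of $G$. The *cycle matrix* of $G$ is the $m\times n$ matrix $A$ whose rows are the signed incidence vectors of the fundamental cycles. It is totally unimodular [16, Chapter 19], its columns outside the tree form an identity matrix, and its rows span the space of circulations. Thus $z_C=A^Ty_C$, where $y_C\in\{0,\pm1\}^m$ is the restriction of $z_C$ to the edges outside the tree.

**Lemma 2.2** *Let $A$ be the cycle matrix of $G$ and let $C$ be a cycle. The columns of $A$ indexed by the edges outside $C$ span the hyperplane $\{b: y_C^Tb=0\}$. In particular, if $z_C^Tl=0$, then $Al$ is degenerate.*

**Proof**
A vector $y$ is orthogonal to these columns if and only if the circulation $A^Ty$ is supported on $C$. This happens if and only if $y$ is a multiple of $y_C$. Finally, $y_C^TAl=z_C^Tl$. □

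**Proposition 2.3** *(Kane, Lovett and Rao [13])*
*If a labeling of $K_{r,r}$ by an abelian group $\Gamma$ has no zero-sum cycle, then $|\Gamma|\ge2^{r/2-2}$.*

Reducing $l$ modulo $\|l\|_1+1$ shows that the cycle matrix of $K_{r,r}$ has $\nu(A)+1\ge 2^{\sqrt n/2-2}$. This is the bound that we improve. We do not use Proposition 2.3 below.

## 3 Expanders and a Signed Sum over Trees

A graph has *expansion at least $h$* if every set $S$ containing at most half of its vertices is left by at least $h|S|$ edges. We need two known facts.

**Proposition 3.1** *(see Bollobás [1])*
*There is a constant $h\in(0,1]$ such that, for every even $k\geq4$, some simple cubic graph on $k$ vertices has expansion at least $h$.*

**Proposition 3.2** *(Cheeger's inequality; see Mohar [14])*
*If a graph with at least two vertices has maximum degree at most $d$ and expansion at least $h'$, then the second smallest eigenvalue of its Laplacian is at least $(h')^2/(2d)$.*

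Fix an even $k\ge4$ and a graph $X=(V,E)$ as in Proposition 3.1. Define

$$\theta:=\frac32-\frac h4,\qquad \zeta:=\frac{h^2}{800},\qquad \omega:=\frac{\zeta}{108}.$$

Let $\rho>1$ be the solution of $(\omega/2)^\theta\rho^{h/4}=4$, and put

$$\kappa:=\Big(\frac{\omega}{2\rho}\Big)^{\theta},\qquad \varepsilon:=\frac{\omega}{4\rho}.$$

None of these constants depends on $k$.

For $H\subseteq E$, let $V(H)$ be the set of ends of the edges in $H$, and let

$$w(H):=\kappa^{|V(H)|}\rho^{|H|}.$$

Since $\kappa\rho^{3/2}=4$, we have

$$w(E)=4^k. \tag{2}$$

A *pattern* is a pair $(H,T)$, where $\emptyset\ne H\subseteq E$ and $T$ is the edge set of a spanning tree of the graph $(V(H),H)$. For $\alpha,\beta\in\mathbb R^E$, define

$$Z(\alpha,\beta):=\sum_{(H,T)}w(H)\prod_{e\in H\setminus T}\alpha_e\prod_{e\in T}\beta_e,$$

where the sum is over all patterns. The next theorem allows $\alpha$ and $\beta$ to have slightly negative entries, so individual terms may be negative and exponentially large.

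**Theorem 3.3** *Suppose that for every $e\in E$ there is $t_e\in[0,1]$ with $|\alpha_e-t_e|\le\varepsilon$ and $|\beta_e-t_e|\le\varepsilon$. Then $Z(\alpha,\beta)\ge-k$.*

We group the patterns according to a subgraph called the core. The patterns with an empty core contribute at least $-k$, and every other group has a nonnegative sum.

### 3.1 Cores

Call $e$ *strong* if $t_e\ge3\varepsilon$, and *weak* otherwise. For a strong edge, $0<\alpha_e,\beta_e\le2$ and $\beta_e/\alpha_e\ge1/2$. For a weak edge, $|\alpha_e|,|\beta_e|\le4\varepsilon=\omega/\rho$.

The function $f(K):=|K|-\theta|V(K)|$ is supermodular on subsets of $E$. Hence, among the sets of strong edges contained in a given $H$, the union of two maximizers of $f$ is a maximizer. The largest maximizer is the *core* of $H$. It may be empty.

Let $K$ be the core of some edge set. Then

$$f(K')\le f(K)\quad\text{for all }K'\subseteq K. \tag{3}$$

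Call a nonempty connected edge set $\gamma\subseteq E\setminus K$ *admissible* if every nonempty set $R'\subseteq\gamma$ of strong edges satisfies

$$|R'|<\theta\,|V(R')\setminus V(K)|. \tag{4}$$

**Lemma 3.4** *Let $R\subseteq E\setminus K$. The core of $K\cup R$ is $K$ if and only if every connected component of $R$ is admissible.*

**Proof**
Inequality (4) says that $f(K\cup R')<f(K)$. Both of its sides are additive over the components of $R$. So all components are admissible if and only if $f(K\cup R')<f(K)$ for every nonempty set $R'\subseteq R$ of strong edges. This condition is necessary for $K$ to be the core.

Conversely, suppose that it holds, and let $K'\subseteq K\cup R$ consist of strong edges. By supermodularity and (3),

$$f(K')\le f(K\cup K')+f(K\cap K')-f(K)\le f(K\cup K')\le f(K).$$

The last inequality is strict unless $K'\subseteq K$. □

For an admissible $\gamma$ and $F\subseteq\gamma$, put

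$$a(\gamma,F):=\kappa^{|V(\gamma)\setminus V(K)|}\,\rho^{|\gamma|}\prod_{e\in\gamma\setminus F}\alpha_e\prod_{e\in F}\beta_e .$$

**Lemma 3.5** *We have $|a(\gamma,F)|\le\omega^{|\gamma|}$. For each $v\in V$ and $j\ge1$, there are at most $18^j$ pairs $(\gamma,F)$ with $v\in V(\gamma)$ and $|\gamma|=j$.*

**Proof**
Let $s$ be the number of strong edges in $\gamma$. By (4), $s\le\theta|V(\gamma)\setminus V(K)|$. Therefore

$$|a(\gamma,F)|\le\Big(\frac\omega{2\rho}\Big)^{s}(2\rho)^s\,\omega^{|\gamma|-s}=\omega^{|\gamma|}.$$

A connected set of $j$ edges that meets $v$ is the edge set of a walk of length $2j$ starting at $v$. There are $9^j$ walks of that length, and there are $2^j$ choices of $F$. □

**Lemma 3.6** *If $K\neq\emptyset$, then the graph $(V(K),K)$ has expansion at least $h/4$.*

**Proof**
Let $S\subseteq V(K)$ with $|S|\le|V(K)|/2\le k/2$. Apply (3) to the set of edges of $K$ that do not meet $S$. It shows that at least $\theta|S|$ edges of $K$ meet $S$. Since $X$ is cubic with expansion at least $h$, at most $(3-h)|S|/2$ edges have both ends in $S$. The difference is $h|S|/4$. □

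### 3.2 The Contribution of a Nonempty Core

Fix a nonempty core $K$, and write $U:=V(K)$. A *piece* is a pair $P=(\gamma,F)$ in which $\gamma$ is admissible, $F\subseteq\gamma$ is a forest, and every component of $(V(\gamma),F)$ meets $U$. Write $V(P):=V(\gamma)$ and $a(P):=a(\gamma,F)$. A family of pieces, possibly empty, is *disjoint* if their vertex sets are pairwise disjoint.

For each component of $(V(\gamma),F)$, list its vertices that lie in $U$ in a fixed order, and join consecutive ones by new *virtual edges*. Let $\hat P$ be the set of all these virtual edges. It is a union of vertex-disjoint paths, and $|\hat P|\le|F|\le|\gamma|$. By Lemma 3.5,

$$p_P:=|a(P)|\,\zeta^{-|\hat P|}\le108^{-|\gamma|}. \tag{5}$$

For $S\subseteq V$, let

$$\Xi(S):=\sum_{\mathcal P}\ \prod_{P\in\mathcal P}(-p_P),$$

where the sum is over the disjoint families all of whose vertices lie in $S$. The next proof is the usual induction for polymer models; see Dobrushin [7] and Scott and Sokal [17].

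**Lemma 3.7** *We have $\Xi(S)>0$ for every $S\subseteq V$.*

**Proof**
We have $\Xi(\emptyset)=1$. We show by induction on $|S|$ that $\Xi(S)\ge\frac12\Xi(S\setminus\{v\})>0$ for each $v\in S$. Separating the piece that contains $v$, if there is one, gives

$$\Xi(S)=\Xi(S\setminus\{v\})-\sum_{P:\ v\in V(P)\subseteq S}p_P\,\Xi(S\setminus V(P)).$$

A piece with $j$ edges has at most $j$ vertices other than $v$. By induction, it satisfies $\Xi(S\setminus V(P))\le2^j\,\Xi(S\setminus\{v\})$. By Lemma 3.5 and (5), the subtracted sum is at most

$$\Xi(S\setminus\{v\})\sum_{j\ge1}18^j\,108^{-j}\,2^j=\tfrac12\,\Xi(S\setminus\{v\}).$$

□

Consider the multigraph on $U$ that consists of $K$ and one virtual edge for each pair of vertices. Give each $e\in K$ the weight $\beta_e/\alpha_e$, and give each virtual edge $e'$ a variable weight $z_{e'}$. Let $\tau(z)$ be the sum, over the spanning trees of this multigraph, of the product of their edge weights. It is a multi-affine polynomial in $z$.

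**Lemma 3.8** *If $z$ is real, $\|z\|_\infty\le\zeta$, and the support of $z$ has maximum degree at most two, then $\tau(z)>0$.*

**Proof**
Let $x\in\mathbb R^U$ have coordinate sum zero. By Lemma 3.6 and Proposition 3.2, the edges of $K$ contribute at least

$$\frac12\cdot\frac{(h/4)^2}{6}\,\|x\|_2^2=\frac{h^2}{192}\|x\|_2^2$$

to the quadratic form of the weighted Laplacian. The virtual edges contribute at least $-4\zeta\|x\|_2^2=-\frac{h^2}{200}\|x\|_2^2$. So the Laplacian is positive definite on this subspace. By the matrix-tree theorem, which holds for arbitrary real weights, its determinant on this subspace is $|U|\,\tau(z)$. □

The random signs in the next proof are a form of the discrete Hubbard–Stratonovich transformation [11].

**Lemma 3.9** *The terms of $Z(\alpha,\beta)$ for which $H$ has core $K$ have a nonnegative sum.*

**Proof**
Let $(H,T)$ be a pattern with core $K$, and let $\gamma$ be a component of $H\setminus K$. It is admissible by Lemma 3.4. A shortest path in $T$ from a vertex of $\gamma$ to $U$ uses no edge of $K$, and hence lies in $\gamma$. So $(\gamma,T\cap\gamma)$ is a piece. The pattern is determined by the resulting disjoint family $\mathcal P$ and the set $T_0:=T\cap K$.

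Conversely, take a disjoint family $\mathcal P$ and a set $T_0\subseteq K$. By Lemma 3.4, the union $H$ of $K$ and the sets $\gamma$ of the family has core $K$. The union of $T_0$ and the forests $F$ is a spanning tree of $(V(H),H)$ if and only if $T_0\cup\bigcup_{P\in\mathcal P}\hat P$ is a spanning tree on $U$. Indeed, replacing a component of a forest by its virtual path changes neither connectivity nor the number of vertices minus the number of edges.

Let $\partial_P:=\prod_{e'\in\hat P}\partial/\partial z_{e'}$, which is the identity $I$ when $\hat P=\emptyset$. The sum in the statement is the positive number $w(K)\prod_{e\in K}\alpha_e$ multiplied by

$$\sum_{\mathcal P\text{ disjoint}}\Big[\Big(\prod_{P\in\mathcal P}a(P)\,\partial_P\Big)\tau\Big](0). \tag{6}$$

Let $\sigma_P\in\{\pm1\}$ satisfy $a(P)=\sigma_P|a(P)|$, and define

$$\Lambda_P:=I+\sigma_P\,\zeta^{|\hat P|}\,\partial_P,\qquad\text{so that}\qquad a(P)\,\partial_P=p_P(\Lambda_P-I).$$

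If $\hat P=\emptyset$, then $\Lambda_P$ is $0$ or $2I$. Otherwise, choose $\sigma\in\{\pm1\}^{\hat P}$ uniformly at random subject to its entries having product $\sigma_P$, and extend it by zeros. The product of any nonempty proper subset of these signs has mean zero. Hence

$$(\Lambda_P\phi)(z)=\mathbb E\,\phi(z+\zeta\sigma)$$

for every multi-affine polynomial $\phi$.

The virtual edges of a disjoint family $\mathcal Q$ form a graph of maximum degree at most two. So Lemma 3.8 gives $[(\prod_{P\in\mathcal Q}\Lambda_P)\tau](0)\ge0$. Expanding the factors $\Lambda_P-I$ turns (6) into

$$\sum_{\mathcal Q\text{ disjoint}}\Big(\prod_{P\in\mathcal Q}p_P\Big)\ \Xi\Big(V\setminus\bigcup_{P\in\mathcal Q}V(P)\Big)\ \Big[\Big(\prod_{P\in\mathcal Q}\Lambda_P\Big)\tau\Big](0).$$

Every term is nonnegative, by Lemma 3.7. □

**Proof of Theorem 3.3**
By Lemma 3.9, it remains to consider the patterns with an empty core. For such a pattern, $H$ is connected, so it is admissible for $K=\emptyset$, and its term equals $a(H,T)$. By Lemma 3.5, the absolute values of these terms sum to at most $k\sum_{j\ge1}(18\omega)^j\le k$. □

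## 4 Zero-Sum Cycles in Graphs of Bounded Degree

Put $\varepsilon_0:=\varepsilon/3$ and $\varepsilon_1:=\varepsilon_0^3/1728$. Choose an even integer $M\geq2$, and then an integer $W\ge3(M+1)$, such that

$$3\cdot2^{-(M-1)/2}+\frac{9(M+1)^2}{W}\le\varepsilon_1. \tag{7}$$

Both are absolute constants. Replace each vertex $v$ of $X$ by a set $Q_v$ of $W$ vertices. Join two distinct vertices if they lie in the same set, or if they lie in $Q_v$ and $Q_{v'}$ with $vv'\in E$. Call the resulting graph $G_k$, and orient it arbitrarily. It is connected and $(4W-1)$-regular, with $kW$ vertices and fewer than $2W^2k$ edges.

**Theorem 4.1** *For every even $k\ge4$, every labeling of $G_k$ by an abelian group of order at most $2^k$ has a zero-sum cycle.*

### 4.1 The Random Cycle of a Pattern

Designate one end of each edge of $X$ as its *head*. Let $E_v$ be the set of three edges at $v$. A *state* at $v$ is a vector $s\in\{0,1,2\}^{E_v}$, and $J(s)$ denotes its support. An edge $e\in J(s)$ is *loose* at $v$ if $s_e=1$ and $v$ is the head of $e$.

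For every state $s$, with $J:=J(s)$, consider the following experiment.

1. Choose a permutation $\pi$ of $J$ that fixes the loose edges and is a uniformly random cyclic permutation of the remaining edges, if there are any.
2. Independently, choose a uniformly random sequence of $|J|(M+1)$ distinct vertices of $Q_v$. Cut it into directed paths $P_e$, $e\in J$, each with $M$ edges.
3. Call the first vertex of $P_e$ the *entry* $x_{v,e}$, and call its last vertex the *exit* $y_{v,\pi(e)}$.

A pattern $(H,T)$ determines a state at every vertex: $s_e=0$ for $e\notin H$, $s_e=1$ for $e\in H\setminus T$, and $s_e=2$ for $e\in T$. Perform the corresponding experiments independently. For each $e=vv'\in H$, add a step from $y_{v,e}$ to $x_{v',e}$ and a step from $y_{v',e}$ to $x_{v,e}$. Let $C_{H,T}$ be the union of all the paths and steps.

**Lemma 4.2** *$C_{H,T}$ is always a single cycle of $G_k$.*

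**Proof**
The paths are vertex-disjoint, and each is entered once and left once. So $C_{H,T}$ is a union of vertex-disjoint cycles.

Detach each edge of $H\setminus T$ from its head and let it end at a new leaf. This turns $H$ into a tree, and the permutations $\pi$ give a cyclic order of the edges at each of its vertices. Following $C_{H,T}$ amounts to walking in this tree, always leaving a vertex by the edge that follows the arrival edge in the cyclic order. Such a walk traverses every edge once in each direction before it closes, as one sees by deleting a leaf and using induction. □

### 4.2 Reduction to Real Edge Weights

Fix a labeling $g$ of $G_k$ by a finite abelian group $\Gamma$, and fix a character $\psi$ of $\Gamma$. If an edge $e$ is oriented from $x$ to $y$, put $u(x,y):=\psi(g(e))$ and $u(y,x):=\overline{u(x,y)}$. Put also $u(x,x):=1$. For a walk $P$, let $u(P)$ be the product of $u$ over its steps. Then $u(C)=\psi(g(C))$ for every cycle $C$.

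For a complex matrix $Y$, let $|Y|$ be the sum of the absolute values of its entries. This norm is multiplicative under Kronecker products. The factors of such products below are indexed by edges, and are always placed in a fixed order of the edges.

For a state $s$ at $v$ with support $J$, define a matrix with rows and columns indexed by $Q_v^J$:

$$\Theta_v(s)(x,y):=\mathbb E\Big[\prod_{e\in J}u(P_e)\cdot\mathbf 1\{x_{v,e}=x_e\text{ and }y_{v,e}=y_e\text{ for all }e\in J\}\Big].$$

For $s=0$, this is the scalar $1$.

The matrix $\Theta_v(s)$ is Hermitian. To see this, replace $\pi$ by $\pi^{-1}$ and let the new path with index $\pi(e)$ be the reverse of $P_e$. This preserves the distribution, interchanges entries and exits, and conjugates the product.

**Lemma 4.3** *For each $v$, there is a positive semidefinite Hermitian matrix $R_v$, indexed by $Q_v$, such that $|R_v|\le1$ and*

$$\big|\Theta_v(s)-R_v^{\otimes J(s)}\big|\le\varepsilon_1\quad\text{for every state }s.$$

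**Proof**
Let $D$ be the Hermitian matrix with entries $u(x,y)/W$ for $x,y\in Q_v$. Its Frobenius norm is $1$. Let $\lambda$ be an eigenvalue of largest absolute value, with unit eigenvector $\varphi$. Put

$$S:=D^M/W,\qquad R_v:=\lambda^M\varphi\varphi^*/W.$$

Then $|S|\le1$ and $|R_v|\le\|\varphi\|_1^2/W\le1$. Since $M$ is even, $R_v$ is positive semidefinite. The squares of the other eigenvalues of $D$ are each at most $1/2$, and they sum to at most $1$. Hence

$$|S-R_v|\le W\|S-R_v\|_F\le2^{-(M-1)/2}.$$

Suppose that we draw the vertices in step 2 independently, allowing repetitions. This changes $\Theta_v(s)$, in the norm $|\cdot|$, by at most twice the probability of a repetition. That is at most $9(M+1)^2/W$.

Conditioned on $\pi$, the changed matrix has entries $\prod_{e\in J}S(x_e,y_{\pi(e)})$. Replacing the factors $S$ by $R_v$, one at a time, changes it by at most $3\cdot2^{-(M-1)/2}$. Since $R_v$ has rank one,

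$$\prod_{e\in J}R_v(x_e,y_{\pi(e)})=\prod_{e\in J}R_v(x_e,y_e)$$

for every $\pi$. Now average over $\pi$ and use (7). □

We cannot discard the error in Lemma 4.3, since it occurs at up to $k$ vertices. The next lemma represents it exactly as an average of small perturbations. The idea of expanding in products of Hermitian matrices comes from the proof that very noisy quantum states are separable [3].

**Lemma 4.4** *For each $v$, there are jointly distributed random Hermitian matrices $Y_{v,e,i}$, for $e\in E_v$ and $i\in\{1,2\}$, which take finitely many values, always satisfy $|Y_{v,e,i}-R_v|\le\varepsilon_0$, and have*

$$\mathbb E\bigotimes_{e\in J(s)}Y_{v,e,s_e}=\Theta_v(s)\quad\text{for every state }s.$$

**Proof**
We drop the index $v$. For $I\subseteq J(s)$, let $s|_I$ be the state that agrees with $s$ on $I$ and is zero elsewhere. Define the Hermitian matrices

$$\Omega(s):=\sum_{I\subseteq J(s)}(-1)^{|J(s)\setminus I|}\ \Theta(s|_I)\otimes R^{\otimes(J(s)\setminus I)}.$$

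For $s\ne0$, the sum vanishes if each $\Theta(s|_I)$ is replaced by $R^{\otimes I}$. So $|\Omega(s)|\le8\varepsilon_1$ for $s\neq0$. By Möbius inversion,

$$\Theta(s)=\sum_{I\subseteq J(s)}\Omega(s|_I)\otimes R^{\otimes(J(s)\setminus I)}.$$

It therefore suffices to take $Y_{e,i}:=R+\xi_{e,i}$, where the $\xi_{e,i}$ are random Hermitian matrices with $|\xi_{e,i}|\le\varepsilon_0$ and

$$\mathbb E\bigotimes_{e\in J(s)}\xi_{e,s_e}=\Omega(s)\quad\text{for all }s\ne0. \tag{8}$$

Every matrix unit can be written as $L+\sqrt{-1}\,L'$, with $L,L'$ Hermitian and $|L|,|L'|\le1$. Expand $\Omega(s)$ in Kronecker products of matrix units, substitute these expressions, and take Hermitian parts. For each $s\ne0$, we obtain

$$\Omega(s)=\sum_j d_{s,j}\bigotimes_{e\in J(s)}L_{s,j,e},$$

with real nonzero $d_{s,j}$, Hermitian $L_{s,j,e}$ satisfying $|L_{s,j,e}|\le1$, and $\sum_j|d_{s,j}|\le8|\Omega(s)|\le64\varepsilon_1$.

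Select the pair $(s,j)$ with probability $|d_{s,j}|\,\varepsilon_0^{-|J(s)|}$. These probabilities sum to at most $26\cdot64\,\varepsilon_1\varepsilon_0^{-3}<1$. If no pair is selected, let all $\xi_{e,i}$ be zero. If $(s,j)$ is selected, choose signs $\sigma_e$, $e\in J(s)$, uniformly subject to their product being the sign of $d_{s,j}$. Set

$$\xi_{e,s_e}:=\varepsilon_0\,\sigma_e\,L_{s,j,e}\quad\text{for }e\in J(s),$$

and let all other $\xi_{e,i}$ be zero.

Consider the contribution of the pair $(s,j)$ to the expectation in (8) for a state $s'\ne0$. If $s'$ is not a restriction of $s$, then some factor is zero. If $s'$ is a proper restriction of $s$, then the signs average to zero. If $s'=s$, the contribution is $d_{s,j}\bigotimes_eL_{s,j,e}$. This proves (8). □

**Proposition 4.5** *For every character $\psi$ of $\Gamma$, the number*

$$\Phi(\psi):=\sum_{(H,T)}w(H)\ \mathbb E\,\psi\big(g(C_{H,T})\big)$$

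*is real and at least $-k$.*

**Proof**
Let $e=vv'\in E$, and let $D_e$ be the matrix with entries $u(x,x')$ for $x\in Q_v$ and $x'\in Q_{v'}$. For matrices $Y$ and $Y'$ indexed by $Q_v$ and $Q_{v'}$, define

$$\langle Y,Y'\rangle_e:=\sum_{x,y\in Q_v}\ \sum_{x',y'\in Q_{v'}}Y(x,y)\,u(y,x')\,Y'(x',y')\,u(y',x)=\operatorname{tr}(YD_eY'D_e^*).$$

This number is real if $Y$ and $Y'$ are Hermitian, and it is nonnegative if they are positive semidefinite. Its absolute value is at most $|Y|\,|Y'|$.

Take the random matrices of Lemma 4.4, independently for different vertices. They do not depend on a pattern. Put

$$\alpha_e:=\langle Y_{v,e,1},Y_{v',e,1}\rangle_e,\qquad\beta_e:=\langle Y_{v,e,2},Y_{v',e,2}\rangle_e,\qquad t_e:=\langle R_v,R_{v'}\rangle_e.$$

Then $t_e\in[0,1]$. In every outcome, $\alpha_e$ and $\beta_e$ are real and lie within $2\varepsilon_0+\varepsilon_0^2\le\varepsilon$ of $t_e$.

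Let $(H,T)$ be a pattern, with state $s^v$ at $v$. Summing over the possible entries and exits gives

$$\mathbb E\,u(C_{H,T})=\sum_{x,y}\ \prod_{v\in V}\Theta_v(s^v)(x_v,y_v)\prod_{e=vv'\in H}u(y_{v,e},x_{v',e})\,u(y_{v',e},x_{v,e}),$$

where $x_v:=(x_{v,e})_{e\in J(s^v)}$, and similarly for $y_v$. Substitute the representation from Lemma 4.4 and use independence. Inside the expectation, the sum factors over the edges of $H$, so

$$\mathbb E\,u(C_{H,T})=\mathbb E\Big[\prod_{e\in H\setminus T}\alpha_e\prod_{e\in T}\beta_e\Big].$$

Thus $\Phi(\psi)=\mathbb E\,Z(\alpha,\beta)$, and Theorem 3.3 applies to every outcome. □

**Proof of Theorem 4.1**
Since $X$ is connected, there is a pattern with $H=E$. By (2), the value of $\Phi$ at the trivial character is at least $4^k$. Orthogonality of characters and Proposition 4.5 give

$$|\Gamma|\sum_{(H,T)}w(H)\Pr\big[g(C_{H,T})=0\big]=\sum_\psi\Phi(\psi)\ge4^k-k\,2^k>0.$$

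Hence some outcome of some $C_{H,T}$ has sum zero. It is a cycle by Lemma 4.2. □

## 5 The Perturbation in Tardos' Scheme

### 5.1 Main Results

Let $c_0:=1/(4W^2)$, where $W$ is the absolute constant from Section 4.

**Theorem 5.1** *Suppose that $\mu:=\min\{m,n-m\}\ge8W^2$, and put $q:=2^{c_0\mu}$. There is a totally unimodular $m\times n$ matrix $A$, containing an $m\times m$ identity matrix, with the following properties.*

*(i) $\nu(A)\ge q$. In particular, every nondegenerate $b\in\mathbb Z^m$ has $\|b\|_1\ge q$.*

*(ii) If $l^1,\dots,l^t\in\mathbb Z^n$ and $\prod_i(\|l^i\|_1+1)\le q$, then $Al^1,\dots,Al^t$ all lie in the span of the same $m-1$ columns of $A$.*

*(iii) For every $b\in\mathbb R^m$, there are a basis $B$ and an index $j\in B$ with $|(A_B^{-1}b)_j|\le2m\|b\|_1/q$.*

**Proof**
Let $k$ be the largest even integer not exceeding $\mu/(2W^2)$. Then $k\ge4$ and $k\ge c_0\mu$, so $2^k\geq q$. The graph $G_k$ has at most $\mu$ edges. Thus its spanning trees have at most $n-m$ edges and leave out at most $m$ edges. Add pendant edges until there are $n-m+1$ vertices, and then add parallel edges until there are $n$ edges. Let $A$ be the cycle matrix of the resulting graph.

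Suppose that $\prod_i(\|l^i\|_1+1)\le2^k$. Label each edge $e$ of $G_k$ by $(l^1_e,\dots,l^t_e)$, regarded as an element of the product of the cyclic groups of orders $\|l^i\|_1+1$. Theorem 4.1 gives a cycle $C$ such that $\|l^i\|_1+1$ divides $z_C^Tl^i$ for each $i$. Since $|z_C^Tl^i|\le\|l^i\|_1$, we obtain

$$y_C^TAl^i=z_C^Tl^i=0\quad\text{for all }i. \tag{9}$$

Lemma 2.2 now gives (ii). With $t=1$, it gives $\nu(A)\ge2^k$. Because $A$ contains an identity matrix, every $b\in\mathbb Z^m$ equals $Al$ for an integer vector with $\|l\|_1=\|b\|_1$. This proves (i).

For (iii), we may assume that $\|b\|_1=1$. Round each entry of $(2^k-1)b$ toward zero, obtaining $b'\in\mathbb Z^m$ with $\|b'\|_1\le2^k-1$. By (9), some cycle $C$ has $y_C^Tb'=0$. Hence

$$|y_C^Tb|\le\frac m{2^k-1}\le\frac{2m}q. \tag{10}$$

By Lemma 2.2, we can choose $m-1$ linearly independent columns outside $C$. Add any column $j\in C$. Since $y_C^TA_j=\pm1$, these columns form a basis $B$, and $(A_B^{-1}b)_j=\pm y_C^Tb$. □

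Together with Proposition 2.1, this determines the worst case up to constant factors.

**Corollary 5.2** *As $n\to\infty$, the maximum of $\log\nu(A)$ over real matrices of full row rank with $n$ columns is $\Theta(n)$. The same holds for the maximum over totally unimodular matrices. As $m\to\infty$, uniformly in $n\ge2m$, the maximum over totally unimodular $m\times n$ matrices of full row rank is $\Theta(m)$.*

### 5.2 Unique Optimal Solutions and Ye's Complexity Measure

The purpose of (1) is to make an optimal solution unique. One might hope to achieve this with a small degenerate vector, with a short list of small vectors, or with a real vector. We now show that the obstruction remains, already when $c$ has entries in $\{0,1\}$.

Let $A$ and $q$ be as constructed in Theorem 5.1, and let $\hat A:=[A\,|-A]$, which is again totally unimodular. Consider

$$(P):\ \min\{c^Tx:\hat Ax=b,\ x\ge0\}\qquad\text{and}\qquad(D):\ \max\{b^Ty:\hat A^Ty\le c\}.$$

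For each primal variable and each dual slack variable that is positive in some optimal solution, take its supremum over all optimal solutions. Ye's measure $\eta(P,D)$ is the smallest of these numbers [20]. The analysis of the interior-point subroutine in [12, Section 5] rests on iteration bounds proportional to $|\log\eta|$.

**Corollary 5.3**

*(i) If $b^1,\dots,b^t\in\mathbb Z^m$ and $\prod_i(\|b^i\|_1+1)\le q$, then there is a single $c\in\{0,1\}^{2n}$ such that $(D)$ has more than one optimal solution for each of $b=b^1,\dots,b^t$.*

*(ii) For every $b\in\mathbb R^m$ with $\|b\|_1=1$, there is $c\in\{0,1\}^{2n}$ such that $(P)$ and $(D)$ have optimal solutions, and either $(D)$ has more than one or $\eta(P,D)\le2m/q$.*

**Proof**
Given a cycle $C$, put $c_j=c_{n+j}=1$ for $j\in C$, and let the other entries of $c$ be zero. Then $y$ is feasible in $(D)$ if and only if $A^Ty$ is a circulation supported on $C$ with entries in $[-1,1]$. So the feasible set is the segment from $-y_C$ to $y_C$, and the optimal value is $|y_C^Tb|$.

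For (i), take the cycle in (9). The whole segment is optimal for every $b^i$.

For (ii), take the cycle in (10). If $y_C^Tb=0$, the whole segment is optimal. Otherwise, every optimal $x$ satisfies $0<c^Tx\le2m/q$. Then some variable with $c_j=1$ is positive in an optimal solution, and it is at most $2m/q$ in all optimal solutions. □

In particular, let $n=2m$. A list of polynomially bounded integer vectors that contains, for every $c\in\{0,1\}^{2n}$, a vector making the optimal solution of $(D)$ unique must have $\Omega(n/\log n)$ members.

### 5.3 Network Flow Problems

Let $N$ be the node-arc incidence matrix of a connected directed graph, with one row deleted. The vector of all ones is nondegenerate for $N$, since each basic variable is, up to sign, the number of vertices in a nonempty subtree. However, the scheme of Ho and Tunçel also applies (1) to the matrix

$$\tilde N:=[\,N^T\,|-N^T\,|-I\,],$$

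in order to solve $Nx=b$, $x\ge0$; see the proof of [12, Theorem 7.8]. So the lower bound arises for ordinary transshipment problems as well.

**Proposition 5.4** *Let $N$ come from any orientation of $G_k$, and let $n$ be its number of arcs. Every integer vector that is nondegenerate for $\tilde N$ has $1$-norm at least $2^k\geq2^{2c_0n}$.*

**Proof**
Let $l\in\mathbb Z^n$ with $\|l\|_1<2^k$. Theorem 4.1, applied modulo $2^k$, gives a cycle $C$ with $z_C^Tl=0$. A vector orthogonal to the columns of $N^T$ and to the unit vectors of the arcs outside $C$ is a circulation supported on $C$, and hence a multiple of $z_C$. So these columns of $\tilde N$ span the hyperplane orthogonal to $z_C$, which contains $l$. Finally, $n<2W^2k$. □
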